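# Averaging over Causal Networks: Sampling Methods and a Sharp Complexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior probability of a causal assertion when the prior penalizes a structure by a factor $\kappa$ for each arc on which it disagrees with an expert's network. First, we show that the $l$ most probable members of an equivalence class can be listed in polynomial time. Next, we give a polynomial-time sampler for every equivalence class when $\kappa\ge 1-2/\Delta$, where $\Delta$ bounds the degrees left in the expert's network after its pendant trees are removed. For every smaller positive $\kappa$, the probability of an arc cannot be approximated in polynomial time unless NP = RP. Finally, for averaging over all structures after a single case, we show that the threshold is $(1-2/\Delta)^2$. Between the two thresholds, data can turn a tractable problem into an intractable one. Our reduction also shows that sampling positively biased permutations is NP-hard.

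## 1 Introduction

Bayesian methods for learning causal networks combine data with the knowledge of an expert [Buntine, 1991, Cooper and Herskovits, 1992, Heckerman et al., 1995]. Chickering, Geiger, and Heckerman (1995), whom we abbreviate CGH, divide the work between the two. Under a likelihood-equivalent metric, observational data select a class of isomorphic structures. The expert's prior weighs the members of that class, and a causal conclusion is an average over the members.

In more detail, the expert supplies an acyclic *prior network* $P$ on $n$ variables. For a structure $B$, let $\delta(B)$ be the number of arcs that belong to exactly one of $B$ and $P$. CGH take

$$p(B)\propto \kappa^{\delta(B)},\qquad 0<\kappa\le 1. \tag{1}$$

Given a database $D$, the probability that $u$ is a direct cause of $v$ is

$$\sum_{B\ \text{containing}\ u\to v} p(B\mid D). \tag{2}$$

CGH approximate such sums by searching for a few high-scoring structures, and they prove that this search is NP-hard. Chickering et al. (2004) extend the hardness to large samples. These results concern finding the right class. They do not say whether the causal conclusion can be computed once the class is known.

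Earlier work treats the two extremes of confidence. When $\kappa=1$, the expert is ignored, and Wienöbst et al. (2023) count and sample the members of a class in polynomial time. When the expert's orientations are mandatory, they show that exact counting is #P-complete; see also Ghassami et al. (2019) and Sharma (2023). Their hard instances count linear extensions, which can nonetheless be sampled efficiently [Karzanov and Khachiyan, 1991]. To our knowledge, the complexity of approximation was open for an expert who is informative but fallible.

In this paper, we locate the exact value of $\kappa$ at which the problem becomes hard. The source of hardness differs from that in CGH, whose reduction is from feedback arc set. Here the expert's preferences contain no cycle and search is easy. The difficulty comes from the number of structures that partly disagree with the expert.

Section 2 reviews the facts we need, and Section 3 states the results. Sections 4 and 5 give the search and sampling algorithms. The Appendix contains the hardness proofs.

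## 2 Review of Priors and Equivalence Classes

Two structures are *isomorphic* (Markov equivalent) if they encode the same independencies. A *likelihood-equivalent* metric, such as BDe, gives them the same likelihood on every database. Isomorphic structures have the same skeleton, and a reversed arc contributes two to $\delta$. Thus, for every database, the posterior within a class is

$$p(B\mid D,\text{class})\propto\lambda^{\mathrm{rev}(B)},\qquad \lambda=\kappa^2,$$

where $\mathrm{rev}(B)$ counts the arcs of $P$ that appear reversed in $B$.

The members of the class of complete structures correspond to orderings $\sigma$ of the nodes. We call the distribution proportional to $\lambda^{\mathrm{rev}(\sigma)}$ the *ordering model*, and write $Z_\lambda(P)$ for its total weight. Let $\psi(a,b)=1$ if $a<b$, and $\psi(a,b)=\lambda$ otherwise. Giving each node a position in $[0,1]$, we have

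$$\frac{Z_\lambda(P)}{n!}=\int_{[0,1]^n}\ \prod_{u\to v\in P}\psi(x_u,x_v)\,dx. \tag{3}$$

Sorting a point drawn from the normalized integrand gives a sample from the ordering model.

In a general class, some arcs are common to all members. The other edges form connected chordal graphs, computable in polynomial time. A member of the class is obtained by choosing, independently for each such graph $H$, an element of the set $\mathcal O(H)$ of acyclic orientations without v-structures [Andersson et al., 1997]. For a maximal clique $K$ of $H$, let $\mathcal O_K(H)$ consist of the orientations in $\mathcal O(H)$ that have a topological order beginning with $K$. There are at most $n$ maximal cliques. We use the Clique-Picking decomposition.

**Theorem 1** [Wienöbst et al., 2023] *For each maximal clique $K$, one can compute in polynomial time a list of subsets of $K$, disjoint connected induced subgraphs $H_1,\dots,H_t$ of $H-K$, and an orientation of all edges not inside $K$ or any $H_i$, with the following properties.*

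*(a) The members of $\mathcal O_K(H)$ are exactly the combinations of this orientation with an ordering of $K$ and one member of each $\mathcal O(H_i)$.*

*(b) Call an ordering of $K$ admissible if no listed subset is an initial segment of it. Each member of $\mathcal O(H)$ arises with an admissible ordering for exactly one $K$.*

*(c) Applying the decomposition recursively produces $O(n)$ distinct graphs.*

Throughout, $\kappa$ and $\lambda$ are rational. We write $a=be^{\pm\eta}$ for $|\log(a/b)|\le\eta$. Randomized estimates succeed with probability at least $2/3$, which we amplify by taking medians.

## 3 The Complexity of Inferring Causation

The *core* of $P$ is what remains of its skeleton after nodes of degree at most one are repeatedly deleted. The *core degree* is the largest degree in the core. We consider two problems, each with the prior of Equation 1.

**CLASS-AVERAGE**
INSTANCE: Prior network $P$, structure $B_0$, nodes $u$ and $v$.
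QUESTION: What is the posterior probability of $u\to v$, given that the structure is isomorphic to $B_0$?

**FULL-AVERAGE**
INSTANCE: Prior network $P$, a database of one case, nodes $u$ and $v$.
QUESTION: What is the value of Equation 2, summed over all structures, under the BDeu metric?

The first problem is what remains when abundant data have identified the class. In the second, BDeu gives the single case the same likelihood under every structure, so the posterior equals the prior.

A *sampler* returns a structure whose distribution is within total variation $\varepsilon$ of the posterior, in time polynomial in the input size and $1/\varepsilon$. It therefore estimates, to any inverse-polynomial additive error, the probability of any causal assertion that can be checked efficiently.

**Theorem 2** *Let $\Delta\ge3$.*

*(a) If $\kappa\ge1-2/\Delta$, then CLASS-AVERAGE has a sampler for all classes and all prior networks of core degree at most $\Delta$. One polynomial bounds its running time for all such $\kappa$ and $\Delta$.*

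*(b) If $0<\kappa<1-2/\Delta$, then there are constants $d$ and $\varepsilon_0>0$ with the following property. Unless NP = RP, no randomized polynomial-time algorithm answers CLASS-AVERAGE to within $\varepsilon_0$ for all prior networks of core degree at most $\Delta$ and maximum degree at most $d$. This holds even when $B_0$ is complete.*

**Theorem 3** *Fix $\Delta\ge3$ and $\kappa$.*

*(a) If $\kappa\ge(1-2/\Delta)^2$, then for each fixed $d$, FULL-AVERAGE has a sampler for prior networks of core degree at most $\Delta$ and maximum degree at most $d$.*

*(b) If $0<\kappa<(1-2/\Delta)^2$, then for some $d$ and $\varepsilon_0>0$, no randomized polynomial-time algorithm answers FULL-AVERAGE to within $\varepsilon_0$ on those networks, unless NP = RP.*

In their experiments, CGH set $\kappa=1/(N'+1)$, where $N'$ is the equivalent sample size. The tractable range in Theorem 2 is then $N'\le2/(\Delta-2)$. Their choice $N'=16$ lies in the hard range already for $\Delta=3$.

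Suppose that $(1-2/\Delta)^2\le\kappa<1-2/\Delta$, and that the data come from a positive distribution with no conditional independencies. As the database grows, the BDeu posterior concentrates on the complete class [Chickering, 2002]. The same family of prior networks is thus tractable after one case and intractable in the limit.

Without a degree bound, even the direction of a nearly certain conclusion is hard to find.

**Theorem 4** *Fix $0<\lambda<1$ and $0<\gamma<1/2$. Given an acyclic $P$ and nodes $u,v$, it is NP-hard to distinguish whether $u$ precedes $v$ in the ordering model with probability at least $1-\gamma$ or at most $\gamma$.*

This result also applies to *biased permutations*. There, one is given numbers $p_{ij}=1-p_{ji}$, and a permutation has weight $\prod p_{ij}$ over the pairs with $i$ placed before $j$. The bias is *positive* if $p_{ij}\ge1/2$ whenever $i<j$. Adjacent transpositions mix rapidly for constant bias [Benjamini et al., 2005] and for positive biases bounded away from $1/2$ [Gheissari et al., 2025]. Bhakta et al. (2013) found positive biases for which that particular chain is slow. We rule out every algorithm.

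**Corollary 5** *Fix a rational $p\in(1/2,1)$. Unless NP = RP, positively biased permutations cannot be sampled to within total variation $1/3$ in polynomial time, even if $p_{ij}\in\{1/2,p\}$ for all $i<j$.*

**Proof:** Number the nodes of $P$ topologically. Set $p_{ij}=p$ on its arcs, and $p_{ij}=1/2$ on nonadjacent pairs. The result is the ordering model with $\lambda=(1-p)/p$. By Theorem 4 with $\gamma=1/10$, a sampler would put NP in BPP, which implies NP = RP. □

## 4 Search Methods

**Theorem 6** *For every $\kappa$ and every acyclic $P$, the $l$ most probable members of a class can be listed in time polynomial in $n$ and $l$.*

**Proof:** Consider orderings first, and fix a topological order $\sigma_0$ of $P$. Any other ordering has a first pair of consecutive nodes that disagrees with $\sigma_0$. Swapping this pair removes one inversion and does not increase $\mathrm{rev}$. These swaps define a tree on the orderings, rooted at $\sigma_0$. Each ordering has at most $n$ children, and $\mathrm{rev}$ never decreases away from the root. Best-first search therefore lists the $l$ best orderings.

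Now apply Theorem 1. The $l$ best elements of a product, or of a union, can be found from the $l$ best elements of each constituent, discarding duplicates in a union. Each $\mathcal O_K(H)$ is a product, $\mathcal O(H)$ is their union, and only $O(n)$ graphs occur. □

These structures can be a poor guide to the average. Let $\kappa<1$, take the complete class, and let $P$ consist of an arc $u\to v$, together with $A$ parents of $u$ and $A$ children of $v$. The $(A!)^2$ best structures all contain $u\to v$. In Equation 3, however, the joint density of $x_u$ and $x_v$ is proportional to

$$\bigl(\lambda+(1-\lambda)x_u\bigr)^A\,\bigl(1-(1-\lambda)x_v\bigr)^A\,\psi(x_u,x_v).$$

It concentrates near $x_u=1$ and $x_v=0$. The posterior probability of $u\to v$ is thus exponentially small in $A$.

## 5 Sampling Methods

### 5.1 Orderings

**Theorem 7** *Suppose that $P$ has core degree at most $\Delta$, where $\Delta\ge3$, and that $\sqrt\lambda\ge1-2/\Delta$. Then the ordering model has a sampler. Also, $Z_\lambda(P)$ can be estimated to within a factor $e^{\pm\varepsilon}$ in time polynomial in the input size and $1/\varepsilon$.*

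We begin by making the positions discrete. Let $q=4n^2$, and give $x\in\{1,\dots,q\}^n$ the weight $\prod\psi(x_u,x_v)$. Conditioned on having no ties, $x$ induces exactly the ordering model. A vector that is weakly increasing along $\sigma$ has weight at most $\lambda^{\mathrm{rev}(\sigma)}$. Hence the probability of no ties is at least

$$\binom qn\Big/\binom{q+n-1}n\ \ge\ (1-n/q)^n\ \ge\ 3/4.$$

It therefore suffices to sample $x$.

Next, we sum out nodes of degree at most one, one at a time. They can be sampled afterwards in the reverse order. What remains is a distribution on the core of the form

$$\mu(x)\propto\prod_v\phi_v(x_v)\prod_{u\to v}\psi(x_u,x_v), \tag{4}$$

with explicit positive factors $\phi_v$. We sample $\mu$ by repeating two steps.

1. Independently, with probability $1-\lambda$, mark each core arc $u\to v$ for which $x_u<x_v$.
2. Keep the positions of the endpoints of marked arcs. Redraw every other $x_v$ independently, in proportion to $\phi_v$.

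The marking step is in the style of Edwards and Sokal (1988). Our analysis adapts several tools from the study of spin systems. We use recursive coupling [Goldberg et al., 2005] to establish spectral independence [Anari et al., 2020, Blanca et al., 2022]. We then integrate the resulting bound along a gradual revelation of the state, as in field dynamics and localization [Chen et al., 2021, Chen and Eldan, 2022]. Chen et al. (2025, 2026) use such integrals, including a version on edges, to reach the critical point of two-state systems.

The property of orderings that gives the exact threshold is the following. Let $\beta=\log(1/\lambda)$. Moving one endpoint of an arc changes $\psi$, as a function of the other endpoint, only on an interval and only in one direction. The logarithm of the change therefore has *oscillation* (maximum minus minimum) at most $\beta$, rather than $2\beta$.

**Lemma 8** *Consider any distribution of the form (4), on a graph of maximum degree at most $\Delta$, with $\lambda$ replaced by $e^{-b}$ for some $b\ge0$. Put $\theta=\tanh(b/4)$, and suppose that $(\Delta-1)\theta<1$. Let $\mathcal F$ be a list of sets of nodes in which each node occurs at most $\Delta$ times. Then every function $f$ satisfies*

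$$\sum_{F\in\mathcal F}\mathrm{Var}\bigl(\mathbb E[f\mid x_F]\bigr)\le\frac{\Delta(1+\theta)}{1-(\Delta-1)\theta}\,\mathrm{Var}(f).$$

**Proof:** Suppose that the likelihood ratio of two distributions lies in $[a,ae^b]$, with $b>0$. By convexity, their total variation distance is at most $(1-a)(ae^b-1)/(a(e^b-1))$. This expression is largest at $a=e^{-b/2}$, where it equals $\theta$. The bound $\theta$ is trivial for $b=0$.

Define the *transport distance* between two distributions to be the least expected number of differing coordinates in a coupling. It satisfies the triangle inequality. Let $\alpha=\theta/(1-(\Delta-1)\theta)$.

Suppose that two distributions of the stated form differ only in $\phi_v$, that the log ratio of these two factors has oscillation at most $b$, and that $v$ has degree at most $\Delta-1$. We claim that their transport distance is at most $\alpha$, and argue by induction on the number of nodes.

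Couple the two values of $x_v$ so that they differ with probability at most $\theta$. If they agree, the remaining conditional distributions are identical. If they differ, delete $v$. The conditional distributions then differ in the factors of at most $\Delta-1$ neighbors. Each log ratio has oscillation at most $b$, and each neighbor now has degree at most $\Delta-1$. Changing these factors one at a time bounds the total distance by $\theta(1+(\Delta-1)\alpha)=\alpha$, proving the claim.

Consequently, changing one coordinate of $x_F$ moves the conditional distribution given $x_F$ by transport distance at most $1+\Delta\alpha$. Let $\mathrm{Lip}(g)$ be the largest change in $g$ caused by changing one coordinate, and define $Tg=\sum_F\mathbb E[g\mid x_F]$. Then

$$\mathrm{Lip}(Tg)\le\Delta(1+\Delta\alpha)\,\mathrm{Lip}(g).$$

The operator $T$ is self-adjoint and preserves the space of functions with mean zero. An eigenfunction in that space is not constant, so its eigenvalue is at most $\Delta(1+\Delta\alpha)$. This is the constant in the lemma. Finally, when $f$ has mean zero, the sum in the lemma equals $\langle f,Tf\rangle$. □

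**Proof of Theorem 7:** The case $\lambda=1$ is trivial, so let $\beta>0$. Draw $x$ from $\mu$. Mark each arc with $x_u<x_v$ after an independent exponential time of rate one. Let $R_t$ record the arcs marked by time $t$ and the positions of their endpoints.

Given $R_t$, an unmarked arc has factor $e^{-t}$ if $x_u<x_v$, and $\lambda$ otherwise. The marking times carry no further information about $x$. The conditional distribution $\mu_t$ of the unrevealed positions therefore has the form in Lemma 8, with $b=\beta-t$.

At time $\beta$, the record is distributed as in Step 1, and $\mu_\beta$ is the product distribution of Step 2. Our chain thus draws $R_\beta$ given $x$, and then draws $x$ given $R_\beta$. Such a chain is reversible with respect to $\mu$ and has nonnegative eigenvalues. Its spectral gap is the minimum, over nonconstant $f$, of $V(\beta)/V(0)$, where

$$V(t)=\mathbb E\,\mathrm{Var}(f\mid R_t).$$

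The decrease in $V$ over a time interval is the expected squared increment of the martingale $\mathbb E[f\mid R_t]$. In time $dt$, an unmarked arc $e$ is revealed with increasing endpoint positions $z$ with probability $\mu_t(x_e=z)\,dt+O(dt^2)$. The martingale then moves to $\mathbb E_{\mu_t}[f\mid x_e=z]+O(dt)$. If nothing is revealed, it moves by $O(dt)$. Two revelations have probability $O(dt^2)$. Hence

$$-V'(t)\le\mathbb E\sum_e\mathrm{Var}_{\mu_t}\bigl(\mathbb E_{\mu_t}[f\mid x_e]\bigr). \tag{5}$$

We bound the right side in two ways. First, the core has at most $\Delta n/2$ arcs, so it is at most $(\Delta n/2)V(t)$.

Second, let $\theta_t=\tanh((\beta-t)/4)$. Our hypothesis says exactly that

$$\theta_0=\frac{1-\sqrt\lambda}{1+\sqrt\lambda}\le\frac1{\Delta-1}.$$

Since $\theta_t\le\theta_0-(1-\theta_0^2)t/4$, we have $1-(\Delta-1)\theta_t\ge(\Delta-1)(1-\theta_0^2)t/4$. Apply Lemma 8 to the sets of unrevealed endpoints of the arcs. The right side of Equation 5 is at most

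$$\frac{4\Delta}{(\Delta-1)(1-\theta_0)\,t}V(t)\le\frac{4\Delta}{(\Delta-2)\,t}V(t)\le\frac{12}{t}V(t).$$

Because $\beta\le4/(\Delta-2)$, we have $\beta\Delta n/2\le6n$. Use the first bound up to time $\beta/(6n)$ and the second thereafter. We obtain

$$\log\frac{V(0)}{V(\beta)}\le1+12\log(6n).$$

The spectral gap is thus at least $e^{-1}(6n)^{-12}$. Every state has probability at least $q^{-n}\lambda^{n^2}$, and $\lambda\ge1/9$. The chain therefore mixes in polynomial time.

To estimate $Z_\lambda(P)$, start from $Z_\lambda(\emptyset)=n!$ and add the arcs one at a time. For a subnetwork $P'$ and a new arc $u\to v$,

$$\frac{Z_\lambda(P'+(u\to v))}{Z_\lambda(P')}=\lambda+(1-\lambda)\Pr\nolimits_{P'}(u\text{ precedes }v). \tag{6}$$

Each ratio is at least $1/9$, and each $P'$ has core degree at most $\Delta$. We estimate the ratios by sampling. □

### 5.2 Equivalence Classes

**Proof of Theorem 2(a):** It suffices to treat one chordal graph $H$. Let $Z(H)$ and $Z_K$ be the total weights of $\mathcal O(H)$ and $\mathcal O_K(H)$. By Theorem 1, $Z_K$ is a known power of $\lambda$ times $Z_\lambda(P[K])\prod_iZ(H_i)$, where $P[K]$ is the induced subnetwork. Theorem 7 applies to $P[K]$.

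Let $a_K$ be the probability that the ordering model on $P[K]$ gives an admissible ordering. Then

$$Z(H)=\sum_Ka_KZ_K,\qquad Z_K\le Z(H).$$

The inequality lets us use additive estimates of $a_K$, however small $a_K$ may be. Estimate each $a_K$ to within $\eta/n$, and each $Z_\lambda(P[K])$ to within $e^{\pm\eta}$, where $\eta\le1/2$. The errors in the $a_K$ change the sum by a factor $e^{\pm2\eta}$. The graphs $H_i$ are disjoint and omit $K$. By induction, we therefore obtain $Z(H)$ and every $Z_K$ to within $e^{\pm3\eta|V(H)|}$. Only $O(n)$ graphs need to be processed.

To sample, choose $K$ in proportion to $Z_K$ and draw an ordering of $K$ from the ordering model. Repeat both choices until the ordering is admissible. Then recurse on the graphs $H_i$.

With exact inputs, this procedure is exact. A round succeeds with probability $Z(H)/\sum_KZ_K\ge1/n$. There are at most $n$ recursive calls, and so at most $n^2$ rounds in expectation. Using the estimates, and orderings sampled to accuracy $\eta$, changes each round by $O(n\eta)$ in total variation. We take $\eta$ to be a small multiple of $\varepsilon/n^3$, and stop after $O(n^2/\varepsilon)$ rounds. □

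### 5.3 All Structures

We now relate Equation 1 to the ordering model with $\lambda=\kappa$. In this section, $P$ has maximum degree at most $d$, and implied constants depend on $\kappa$ and $d$. Let $Y(P)=\sum_B\kappa^{\delta(B)}$. Let $\nu(B)\propto\kappa^{|B|}$ be the prior for an empty prior network, and put $p=\kappa/(1+\kappa)$.

Divide a structure into *layers* by repeatedly removing all its roots. List the nodes layer by layer, breaking ties at random, to obtain an ordering $\sigma$. Under $\nu$, symmetry makes $\sigma$ uniform and independent of the layer sizes $\ell_1,\ell_2,\dots$. Given the layers, the arcs from earlier to later layers are present independently with probability $p$, conditioned on each nonroot having a parent in the preceding layer. A sequence of sizes has weight

$$\frac{n!}{\prod_i\ell_i!}\prod_{i\ge2}\Bigl[\bigl((1+\kappa)^{\ell_{i-1}}-1\bigr)(1+\kappa)^{\ell_1+\dots+\ell_{i-2}}\Bigr]^{\ell_i},$$

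so it can be sampled by dynamic programming, as in Kuipers and Moffa (2015).

Call an arc of $P$ *short* if its endpoints lie in the same layer or in consecutive layers, and *long* otherwise. Let $s$ be the number of short arcs. Define a proposal $Q$ by making two changes to the process above:

1. Draw $\sigma$ from the ordering model with $\lambda=\kappa$.
2. Include each long forward arc of $P$ with probability $1-p$ instead of $p$.

Equation 1 reweights $\nu$ by $\kappa^{-1}$ for each arc of $P$ that is present, and by $\kappa$ for each one that is absent. For reversed arcs, this reweighting is the first change. For long forward arcs, it is the second, because $p/\kappa=1-p$. Let $w$ be the product of the remaining factors, those of the short forward arcs. Then the posterior is proportional to $wQ$, and

$$\frac{Y(P)}{Y(\emptyset)}=\frac{Z_\kappa(P)}{n!}\,\mathbb E_Q\,w,\qquad\kappa^s\le w\le\kappa^{-s}. \tag{7}$$

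**Lemma 9** *We have $\mathbb E_Q\,w^2=O(1)$ and $\mathbb E_Q\,w=\Theta(1)$.*

**Proof:** By Jensen's inequality, it suffices to show that $\mathbb E_Q\,\kappa^{-2s}=O(1)$. Fix the layer sizes, and let $X=\frac1n\sum_i\ell_i^2$. At most $3nX$ ordered pairs of places in $\sigma$ lie in the same layer or in consecutive layers.

Take any $t$ nodes, and condition on the relative order of the others. The $n!/(n-t)!\ge(n/e)^t$ placements of these nodes have weights within a factor $\kappa^{-dt}$ of one another. Each placement thus has probability at most $(e\kappa^{-d}/n)^t$. Consequently, $j$ given disjoint arcs are all short with probability at most $(3e^2\kappa^{-2d}X/n)^j$.

The short arcs contain a matching of size at least $s/(2d)$. Hence $\kappa^{-2s}$ is at most the sum of $\kappa^{-4d|M|}$ over all matchings $M$ of short arcs, including the empty one. It follows that

$$\mathbb E_Q[\kappa^{-2s}\mid\text{sizes}]\le\bigl(1+3e^2\kappa^{-6d}X/n\bigr)^{dn}\le e^{O(X)}.$$

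There are fewer than $2^n$ size sequences, and each has weight at most $n!\,(1+\kappa)^{\binom n2-n(X-1)/2}$. The sequence $(1,\dots,1)$ alone has weight $n!\,p^{n-1}(1+\kappa)^{\binom n2}$. Thus

$$\Pr(X\ge y)\le(2/p)^n(1+\kappa)^{-n(y-1)/2}.$$

This bound is $e^{-\Omega(ny)}$ once $y$ exceeds a constant. Together with $X\le n$, it gives $\mathbb E\,e^{O(X)}=O(1)$. □

**Proof of Theorem 3(a):** Since $\sqrt\kappa\ge1-2/\Delta$, Theorem 7 lets us sample $Q$ to any inverse-polynomial accuracy. Accept a proposal with probability $\min(1,w/M)$. Truncating $w$ at $M$ changes the target by at most $\mathbb E_Qw^2/(M\,\mathbb E_Qw)$ in total variation. By Lemma 9, some $M=O(1/\varepsilon)$ makes this error at most $\varepsilon/2$. Each proposal is then accepted with probability $\Omega(\varepsilon)$. □

## 6 Summary

We have determined when causal conclusions can be averaged efficiently under the prior of CGH. Within an equivalence class, search is always polynomial. Unless NP = RP, averaging is polynomial exactly when $\kappa\ge1-2/\Delta$. Over all structures, with one case and a prior network of bounded degree, the boundary moves to $(1-2/\Delta)^2$.

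These are worst-case results, and the hard classes necessarily have large cliques. If all cliques have size $O(\log n)$, the sums in Section 5.2 can be computed exactly by dynamic programming over subsets. Also, the thresholds are sharp in the core degree. We have not determined the threshold in terms of the maximum degree alone.

## References

[Anari et al., 2020] Anari, N., Liu, K., and Oveis Gharan, S. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*.

[Andersson et al., 1997] Andersson, S., Madigan, D., and Perlman, M. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25.

[Benjamini et al., 2005] Benjamini, I., Berger, N., Hoffman, C., and Mossel, E. Mixing times of the biased card shuffling and the asymmetric exclusion process. *Transactions of the AMS*, 357.

[Bhakta et al., 2013] Bhakta, P., Miracle, S., Randall, D., and Streib, A. Mixing times of Markov chains for self-organizing lists and biased permutations. In *SODA*.

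[Blanca et al., 2022] Blanca, A., Caputo, P., Chen, Z., Parisi, D., Štefankovič, D., and Vigoda, E. On mixing of Markov chains: Coupling, spectral independence, and entropy factorization. In *SODA*.

[Buntine, 1991] Buntine, W. Theory refinement on Bayesian networks. In *UAI*.

[Chen et al., 2021] Chen, X., Feng, W., Yin, Y., and Zhang, X. Rapid mixing of Glauber dynamics via spectral independence for all degrees. In *FOCS*.

[Chen et al., 2025] Chen, X., Chen, Z., Yin, Y., and Zhang, X. Rapid mixing at the uniqueness threshold. In *STOC*.

[Chen et al., 2026] Chen, X., et al. Edge-tilting field dynamics. Preprint.

[Chen and Eldan, 2022] Chen, Y. and Eldan, R. Localization schemes: A framework for proving mixing bounds for Markov chains. In *FOCS*.

[Chickering, 2002] Chickering, D. Optimal structure identification with greedy search. *JMLR*, 3.

[Chickering et al., 1995] Chickering, D., Geiger, D., and Heckerman, D. Learning Bayesian networks: Search methods and experimental results. In *Fifth International Workshop on Artificial Intelligence and Statistics*.

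[Chickering et al., 2004] Chickering, D., Heckerman, D., and Meek, C. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5.

[Cooper and Herskovits, 1992] Cooper, G. and Herskovits, E. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9.

[Edwards and Sokal, 1988] Edwards, R. and Sokal, A. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38.

[Galanis et al., 2016] Galanis, A., Štefankovič, D., and Vigoda, E. Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combinatorics, Probability and Computing*, 25.

[Ghassami et al., 2019] Ghassami, A., Salehkaleybar, S., Kiyavash, N., and Zhang, K. Counting and sampling from Markov equivalent DAGs using clique trees. In *AAAI*.

[Gheissari et al., 2025] Gheissari, R., Lee, H., and Vigoda, E. Mixing of general biased adjacent transposition chains. Preprint.

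[Goldberg et al., 2005] Goldberg, L., Martin, R., and Paterson, M. Strong spatial mixing with fewer colors for lattice graphs. *SIAM Journal on Computing*, 35.

[Heckerman et al., 1995] Heckerman, D., Geiger, D., and Chickering, D. Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning*, 20.

[Karzanov and Khachiyan, 1991] Karzanov, A. and Khachiyan, L. On the conductance of order Markov chains. *Order*, 8.

[Kuipers and Moffa, 2015] Kuipers, J. and Moffa, G. Uniform random generation of large acyclic digraphs. *Statistics and Computing*, 25.

[Sharma, 2023] Sharma, V. S. Counting Markov equivalent directed acyclic graphs consistent with background knowledge. arXiv:2206.06744.

[Sly and Sun, 2014] Sly, A. and Sun, N. Counting in two-spin models on $d$-regular graphs. *Annals of Probability*, 42.

[Wienöbst et al., 2023] Wienöbst, M., Bannach, M., and Liśkiewicz, M. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *JMLR*, 24.

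## Appendix: Averaging Is Hard below the Threshold

We fix $0<\lambda<1$, and constants may depend on it. Section A.1 simulates a repulsive two-state system by an acyclic prior network. Section A.2 derives the hardness results. Section A.3 proves the two lemmas used in the construction.

### A.1 Reduction from Two-State Systems to Orderings

Let $G$ be an undirected graph with $N$ vertices and positive rational *activities* $\rho_v$. Give a set $S$ of vertices the weight

$$\lambda^{e(S)}\prod_{v\in S}\rho_v, \tag{8}$$

where $e(S)$ counts the edges inside $S$. Let $W(G)$ be the total weight.

The main step is to confine a node to two separate intervals without creating a directed cycle. We do so with pendant trees.

**Lemma 10** *Let $I\subseteq[0,1]$ be an interval, let $0<\eta\le1/2$, and let $m\ge10/\eta$, all rational. We can attach trees to a node $v$ so that integrating out their nodes in Equation 3 leaves a factor $Cg(x_v)$, where*

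$$g=e^{\pm\eta}\ \text{ outside }I,\qquad\int_Ig=me^{\pm\eta}.$$

*The trees have size polynomial in $1/|I|$, $1/\eta$, and $\log m$. The trees and the constant $C>0$ can be computed in polynomial time.*

We call these trees a *bump of mass $m$ on $I$*.

Properly color $G$ with colors $1,\dots,\chi$, and direct each edge from the lower color to the higher. Let $\mathrm{in}(v)$ be the resulting in-degree, and let $d_G$ be the maximum degree of $G$. Divide $[0,1]$ into $2\chi$ equal intervals, named from left to right

$$I^0_\chi,\dots,I^0_1,\ \ I^1_\chi,\dots,I^1_1.$$

Give each vertex $v$ of color $i$ a bump of mass $m_v^0$ on $I_i^0$ and a bump of mass $m_v^1$ on $I_i^1$, where

$$m_v^1/m_v^0=\rho_v\lambda^{\mathrm{in}(v)},\qquad\min(m_v^0,m_v^1)=10\lambda^{-d_G}/\eta.$$

The resulting network $P$ is acyclic, and its core lies in $G$. Its size is polynomial in $N$, $1/\eta$, and $\max_v|\log\rho_v|$. If $\chi$, $d_G$, $\eta$, and the activities are constants, then each vertex receives a bounded number of new nodes.

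**Lemma 11** *There is a number $C$, computable in polynomial time, such that*

$$Z_\lambda(P)=C\,W(G)\,e^{\pm3\eta N}.$$

*Moreover, if $\eta N\le1$ and $u$ has a lower color than $v$, then*

$$\Pr(u\text{ precedes }v)=\Pr(u\notin S,\ v\in S)\pm O(\eta N),$$

*where $S$ is drawn in proportion to Equation 8.*

### A.2 Proof of Hardness

We use the hardness of the antiferromagnetic Ising model with zero field, in the exponential form proved by Sly and Sun (2014). Galanis et al. (2016) independently established hardness at the same threshold.

**Theorem 12** [Sly and Sun, 2014] *Let $\Delta\ge3$ and $0<\tau<1-2/\Delta$. There is a $c>0$ such that, unless NP = RP, no randomized polynomial-time algorithm approximates*

$$\sum_{a\in\{0,1\}^N}\tau^{\#\{uv\in E\,:\,a_u=a_v\}}$$

*to within $e^{\pm cN}$ on $\Delta$-regular graphs with $N$ vertices and edge set $E$.*

**Lemma 13** *If $\sqrt\lambda<1-2/\Delta$, then there are constants $d$ and $c'>0$ such that, unless NP = RP, $Z_\lambda(P)$ cannot be approximated to within $e^{\pm c'n}$ in randomized polynomial time on acyclic networks of core degree at most $\Delta$ and maximum degree at most $d$.*

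**Proof:** Put $\tau=\sqrt\lambda$. The indicator of $a_u=a_v$ is $1-a_u-a_v+2a_ua_v$. The sum in Theorem 12 is therefore $\tau^{|E|}W(G)$, with all activities equal to $\tau^{-\Delta}$.

Fix a rational $\eta\le\min(c/10,1/2)$. Round the activity to a rational within a factor $e^{\pm\eta}$, and apply the reduction with $\chi=\Delta+1$. The network has bounded degree, core degree $\Delta$, and $n\le C_0N$ nodes for a constant $C_0$. Take $c'=c/(2C_0)$. By Lemma 11, an approximation of $Z_\lambda(P)$ gives the sum in Theorem 12 with logarithmic error at most $4\eta N+c'n\le0.9\,cN$. □

**Proof of Theorem 2(b):** Take $\lambda=\kappa^2$, and let $d$ and $c'$ be as in Lemma 13. The family of networks there is closed under deletion of arcs. Answers to CLASS-AVERAGE on the complete class, accurate to $\varepsilon_0\le\lambda/2$, give each ratio in Equation 6 to within $e^{\pm2\varepsilon_0/\lambda}$. There are at most $dn$ ratios. Choosing $\varepsilon_0\le c'\lambda/(2d)$ contradicts Lemma 13. □

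**Proof of Theorem 3(b):** Apply Lemma 13 with $\lambda=\kappa$. For a subnetwork $P'$ and a new arc $a$,

$$\frac{Y(P'+a)}{Y(P')}=\kappa+(\kappa^{-1}-\kappa)\Pr\nolimits_{P'}(a\in B).$$

Answers to FULL-AVERAGE accurate to $\varepsilon_0$ therefore give $Y(P)/Y(\emptyset)$ to within $e^{\pm O(\varepsilon_0n)}$. By Equation 7 and Lemma 9, this quantity is within a constant factor of $Z_\kappa(P)/n!$. For small $\varepsilon_0$ and large $n$, the total error is less than Lemma 13 permits. Small instances can be solved exactly. □

**Proof of Theorem 4:** We reduce from INDEPENDENT SET. Let $\Gamma$ have $N_0$ vertices and independence number $\alpha$. We wish to decide whether $\alpha\ge k$, where $k\ge1$.

Add a vertex $z$ adjacent to all of $\Gamma$. Put $g_z=2k-1$, and $g_i=2$ for every other vertex. Fix a small rational $\xi>0$. Choose an integer $r=O(N_0)$ with $2^{N_0+1}\lambda^{r\xi}\le\xi$, and let $b=2kr$.

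Form $G$ by replacing each vertex $i$ with $b$ nonadjacent copies of activity $\lambda^{-rg_i}$, and each edge with a complete bipartite graph. A set containing $a_i$ copies of each $i$ has weight $\lambda^{-\Phi(a)}$, where

$$\Phi(a)=r\sum_ig_ia_i-\sum_{\text{edges }ij}a_ia_j.$$

Let $f(t)$ be the maximum of $\Phi$ over $a\in[0,b]^{N_0+1}$ with $a_z=t$. It is a maximum of affine functions of $t$, and so is convex. Since $\Phi$ is multilinear, the other coordinates may be taken in $\{0,b\}$. Since $b\ge2r$, setting $a_i$ to zero for $i\ne z$ does not decrease $\Phi$ when a neighbor of $i$ has value $b$. Therefore

$$f(0)=2\alpha rb,\qquad f(b)=(2k-1)rb.$$

The better endpoint is $t^*=0$ if $\alpha\ge k$, and $t^*=b$ otherwise. It wins by at least $rb$, so convexity gives $f(t)\le f(t^*)-r|t-t^*|$. Hence

$$\Pr(|a_z-t^*|\ge\xi b)\le2^{(N_0+1)b}\lambda^{r\xi b}\le\xi.$$

By symmetry, a fixed copy $v$ of $z$ lies in $S$ with probability within $2\xi$ of $t^*/b$.

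Add an isolated vertex $u$ of activity $\xi$. Give all vertices distinct colors, with $u$ lowest. Apply the reduction with $\eta=\xi/N$. By Lemma 11, $u$ precedes $v$ with probability within $O(\xi)$ of $t^*/b$. This error is below $\gamma$ for small $\xi$, and the reduction takes polynomial time. □

### A.3 Proof of Lemmas

**Proof of Lemma 10:** A *marker* is a node $y$ with $A$ leaf parents and $A'$ leaf children. Put $z=\lambda+(1-\lambda)x_y$. Integrating out the leaves gives the factor $z^A(1+\lambda-z)^{A'}$. When this factor is normalized, $z/(1+\lambda)$ has the Beta$(A+1,A'+1)$ distribution, conditioned on $x_y\in[0,1]$.

Before conditioning, the mean is $(A+1)/(A+A'+2)$ and the variance is at most $1/(A+A'+2)$. Let $[t-\omega,t+\omega]\subseteq[0,1]$ and $\zeta>0$. By Chebyshev's inequality, we can choose $A+A'=O(\omega^{-2}\zeta^{-1})$ so that $|x_y-t|\le\omega$ with probability at least $1-\zeta$. Conditioning only increases this probability. We call the result a marker at $t$.

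Choose the integer $L\ge1$ for which $a=m\lambda^L$ lies in $(\lambda|I|/2,\ |I|/2]$. Let $[t,t']$ be the interval of length $a$ centered in $I$. Set $\omega=\eta a/10$ and $\zeta=\eta\lambda/(10L)$.

Give $v$ as parents $L$ separate markers at $t$, and as children $L$ separate markers at $t'$. Up to a constant, one parent $y$ and one child $y'$ together contribute

$$h(x)=\lambda^{-1}\bigl(\lambda+(1-\lambda)\Pr(x_y<x)\bigr)\bigl(\lambda+(1-\lambda)\Pr(x_{y'}>x)\bigr),$$

where the probabilities refer to the normalized marker factors. We take $g=h^L$. The constant $C$ is $\lambda^L$ times the product of the marker integrals. These are integrals of explicit polynomials, so $C$ can be computed exactly.

The function $h$ satisfies three bounds:

- Everywhere, $h\le1/\lambda$.
- On $[t+\omega,t'-\omega]$, we have $h\ge(1-\zeta)^2/\lambda$.
- Outside $[t-\omega,t'+\omega]$, which is contained in $I$, we have $1-\zeta\le h\le1+\zeta/\lambda$.

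The third bound gives $g=e^{\pm\eta}$, and in particular $g\le2$, outside $[t-\omega,t'+\omega]$. Together, the three give

$$m(1-\eta/5)^2\le\int_Ig\le m(1+\eta/5)+2.$$

Since $m\ge10/\eta$, both ends are $me^{\pm\eta}$. □

**Proof of Lemma 11:** Integrate out all the bumps in Equation 3, and set their constants aside. Call a vertex of color $i$ *stray* if its position lies outside $I_i^0\cup I_i^1$.

Suppose first that no vertex is stray. Let $a_v\in\{0,1\}$ indicate which of its two intervals contains $x_v$, and let $S=\{v:a_v=1\}$. Within each half of $[0,1]$, higher colors lie to the left. Thus, if $u$ has a lower color than $v$, then $x_u<x_v$ exactly when $a_u=0$ and $a_v=1$. An arc $u\to v$ therefore contributes $\lambda^{1-a_v+a_ua_v}$.

The product of the two bumps at $v$ has integral $m_v^{a_v}e^{\pm2\eta}$ over the interval containing $x_v$. Consequently, the positions that correspond to $S$ have total weight

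$$\lambda^{|E|+e(S)}\prod_{v\in S}\lambda^{-\mathrm{in}(v)}\prod_vm_v^{a_v}\;e^{\pm2\eta N}
=\Bigl(\lambda^{|E|}\prod_vm_v^0\Bigr)\,\lambda^{e(S)}\prod_{v\in S}\rho_v\;e^{\pm2\eta N}. \tag{9}$$

Now fix a set $O$ of stray vertices, and fix the intervals of all other vertices. Compare this region with the one in which each vertex of $O$ lies in its left interval instead. For such a vertex, the integral of its bumps changes from at most $e^{2\eta}$ to at least $e^{-2\eta}m_v^0$. The arcs lose a factor no smaller than $\lambda^{d_G|O|}$. The ratio of the first weight to the second is therefore at most

$$(e^{4\eta}\eta/10)^{|O|}\le\eta^{|O|}.$$

Sum over the intervals of the other vertices, and then over all nonempty $O$. The positions with stray vertices weigh at most $(1+\eta)^N-1$ times as much as those without. Both assertions now follow from Equation 9, where $C$ is $n!\,\lambda^{|E|}\prod_vm_v^0$ times the constants of the bumps. □
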